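# Sharp growth rates for reference priors in exponential families with increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the remainders in the expansions of the Bayes redundancy and the Shannon mutual information for a $p$-dimensional exponential family and $n$ observations. For smooth priors they are of order $\kappa(p+\log n)/n$, where $\kappa$ bounds the variances of normalized quadratic forms in the score. This extends the theorem of Clarke and Ghosal (2010) and settles their question about the best growth rates. For the normal, multinomial and Dirichlet models, their rates of about $n^{1/3}$, $n^{1/9}$ and $n^{1/6}$ become $o(n)$, $o(n^{1/2})$ and $o(n)$, and all three are sharp. We also give conditions under which Jeffreys' prior maximizes the mutual information, up to $o(1)$, among all priors on a ball. In the normal model this stronger property holds for $p=o(n^{1/2})$, and the exponent cannot be increased.

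**AMS subject classifications:** Primary 62F15; secondary 62B10, 62C10.

**Keywords and phrases:** Jeffreys' prior, mutual information, redundancy, increasing dimension, exponential family.

**Contents.** 1. Introduction. 2. Setting and assumptions. 3. Statements of results. 4. Examples. 5. Discussion. 6. Appendix A. 7. Appendix B. 8. Appendix C.

## 1. Introduction

The Shannon mutual information (SMI) between a parameter with prior $\Pi$ and a sample $X^n$ from $P_\theta$ is
$$I(X^n|\Pi)=\int D(P_\theta^n\|m_n)\,\Pi(d\theta),$$
where $D$ is relative entropy and $m_n=\int P_\theta^n\,\Pi(d\theta)$. Lindley (1956) used it to measure the value of an experiment, and Bernardo (1979) defined reference priors by maximizing it asymptotically. For a $p$-dimensional parameter with Fisher information $F$, define remainders $r_n$ and $\mathcal E_n$ by
$$D(P_{\theta_0}^n\|m_n)=\frac p2\log\frac n{2\pi e}+\log\frac{\sqrt{\det F(\theta_0)}}{\Pi(\theta_0)}+r_n(\theta_0),\tag{1.1}$$
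$$I(X^n|\Pi)=\frac p2\log\frac n{2\pi e}+\int\Pi\log\frac{\sqrt{\det F}}{\Pi}\,d\theta+\mathcal E_n(\Pi).\tag{1.2}$$
In regular models of fixed dimension both tend to zero; see Ibragimov and Hasminsky (1973) and Clarke and Barron (1990, 1994). Maximizing the integral in (1.2) gives Jeffreys' prior.

Clarke and Ghosal (2010), cited below as CG, proved that the remainders still vanish in exponential families if $p$ grows slowly. They built on the posterior normality theorem of Ghosal (2000), and they left open whether their growth rates are optimal.

Laplace approximation in high dimension has advanced since then. Katsevich (2023) obtained posterior normality when $p^2/n\to0$, up to a model-dependent factor which makes the condition $p^3/n\to0$ for the multinomial. Katsevich and Katsevich (2026) expanded the logarithm of a Laplace integral with error $O(p^{L+1}/n^L)$, using $L-1$ correction terms. With no correction the error is of order $p^2/n$, which is sharp under their operator norm assumptions. Zou and Reeves (2026) compare expected log marginal likelihoods with those of Gaussian models, with applications after normalization by the dimension. The finite-sample bounds on the SMI of Efroimovich (1979) and Aras et al. (2019) average $F$ before taking the logarithm, so they do not give the constant in (1.2) when $F$ varies.

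The present paper shows that (1.1) and (1.2) can hold well beyond $p=\sqrt n$ with no correction terms. The model enters through one constant $\kappa$, the largest variance of a normalized quadratic form in the score. It controls the non-quadratic part of the log-likelihood in Hilbert–Schmidt norm. When $\kappa$ is bounded, $p=o(n)$ suffices. In the three examples of CG the rates are as follows, with $\eta>0$ arbitrary.

| Model | CG | (1.1) and (1.2), for the priors of Proposition 4.1 | Jeffreys' prior optimal among all priors on a ball |
|---|---|---|---|
| Normal | $n^{1/3-\eta}$ | $o(n)$, sharp | $o(n^{1/2})$, sharp exponent |
| Multinomial | $n^{1/9-\eta}$ | $o(n^{1/2})$, sharp | $o(n^{1/4})$ |
| Dirichlet | $n^{1/6-\eta}$ | $o(n)$, sharp | $o(n^{1/2})$ |

For the normal model with a product prior, CG already indicate the rate $o(n)$ by a separate coordinatewise argument.

Several ingredients of the proofs are borrowed. A bound on $\kappa$ is the second-order correlation condition of Bobkov et al. (2020). Log-Sobolev inequalities were applied to Laplace approximation by Kasprzak et al. (2022) and Katsevich (2023). The second moment calculation in Lemma 8.2 is related to one in Zhai (2018). Integrating the van Trees inequality along a Gaussian channel is a known route to Stam's inequality (Raginsky and Sason, 2013), and we use it with the weights of Gill and Levit (1995).

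Section 2 gives the assumptions and Section 3 the results. Section 4 treats the examples and proves sharpness, and Section 5 discusses what remains open. The longer proofs are in the appendices.

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|A\|_2$ for the Hilbert–Schmidt norm, $f''$ for the Hessian and $\Delta$ for the Laplacian. The vectors $G,G_1,G_2,\dots$ are $N(0,I_p)$ and independent of each other and of everything else. Positive constants $C,c$ may change from line to line.

## 2. Setting and assumptions

Let $X_1,\dots,X_n$ be IID from the minimal exponential family $f(x|\theta)=\exp[x^T\theta-\psi(\theta)]$, and let $\Theta\subset\mathbb R^p$ be the interior of the natural parameter space. Put
$$F=\psi'',\qquad V=F(\theta)^{-1/2}(X-\psi'(\theta)),\qquad |x|_\theta^2=x^TF(\theta)^{-1}x.$$
Define
$$\kappa(\theta)=\sup\{\operatorname{Var}_\theta(V^TAV):A=A^T,\ \|A\|_2=1\}.$$
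Let $T=\mathrm E_\theta V^{\otimes3}$, and let $\beta(\theta)=\sum_{a,b,c}T_{abc}^2$ be the skewness measure of Mardia (1970).

A prior and its density are both denoted by $\Pi$. Densities appearing in (1.2) are assumed to have finite entropy. We write $s=\nabla\log\Pi$ and $s_J=\nabla\log\sqrt{\det F}$. The Fisher information of the prior is $\mathcal J(\Pi)=\mathrm E_\Pi|s|_\theta^2$ if $\Pi$ is weakly differentiable on $\mathbb R^p$, and is infinite otherwise.

The first conditions concern one point $\theta_0$ and a radius $R$. With $F_0=F(\theta_0)$, set
$$\theta(u)=\theta_0+(nF_0)^{-1/2}u,\qquad \ell(u)=\log\frac{\Pi(\theta(u))}{\Pi(\theta_0)},\qquad \Lambda=1+\log_+\frac{\sqrt{\det(nF_0)}}{\Pi(\theta_0)}.$$
A change of variables gives $\int e^{\ell}du\le e^\Lambda$.

**Condition QF: [Quadratic Forms]** For a number $\kappa\ge2$ and all $|u|\le2R$, we have $\theta(u)\in\Theta$ and $\kappa(\theta(u))\le\kappa$.

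**Conditions PR: [Prior Regularity]** There are numbers $\omega\ge0$ and $d$, and a $C^2$ function $q$ on $\{|u|\le2R\}$, with the following properties.

- **(PR1)** $q(0)=0$; each of $|\nabla q(0)|^2$, $\sup\|q''\|_2^2$ and $\sup|\Delta q-d|$ is at most $\omega$; and $\ell\ge q-\omega$ on $\{|u|\le R\}$.
- **(PR2)** $\ell\le q+\omega$ on $\{|u|\le R\}$, and $\int e^{\ell(u)-R|u|/8}du\le e^{R^2/32}$.

One takes $q=0$ for a Lipschitz log-prior and $q=\ell$ for a twice differentiable one. A nonzero $d$ is needed only to prove sharpness. Since $|u|\ge\sum|u_j|/\sqrt p$,
$$\int e^{-R|u|/8}du\le(16\sqrt p/R)^p\le1\quad\text{if }R^2\ge256p.\tag{2.1}$$
For such $R$, the integral condition in (PR2) therefore holds if either $\sup\ell\le R^2/32$ or $\Lambda\le R^2/32$.

For asymptotic statements put $\bar p=p+\log n$, and let $K\subset K^+\subset\Theta$ be compact sets of positive volume. All of these objects, and $\kappa\ge2$, may depend on $n$.

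**Conditions GL: [Global Bounds]**

- **(GL1)** $\kappa(\theta)\le\kappa$ on $K^+$, and $\epsilon_n:=\kappa\bar p/n\to0$.
- **(GL2)** For each fixed $C$ and all large $n$, $\theta(u)\in K^+$ whenever $\theta_0\in K$ and $|u|^2\le C\bar p$.
- **(GL3)** $\log[\operatorname{vol}(K^+)\sup_{K^+}\sqrt{\det F}]$ is bounded above by a power of $n$.

Call a prior on $K^+$ *smooth* if $\log\Pi$ is $C^2$ there, has oscillation $O(p)$, and satisfies, uniformly on $K^+$,
$$|s|_\theta^2=O(\kappa p),\qquad\|F^{-1/2}(\log\Pi)''F^{-1/2}\|_2=O(\kappa\sqrt p).\tag{2.2}$$
By Lemma 8.1, Jeffreys' prior always satisfies (2.2). We write $v(K)=\int_K\sqrt{\det F}$, and $\Pi_J=\sqrt{\det F}/v(K)$ for Jeffreys' prior on $K$.

## 3. Statements of results

### 3.1. No nuisance parameters

The main result is a finite-sample bound for (1.1).

**Theorem 3.1.** *There are absolute constants $C_0,C,c_0,c_1>0$ with the following property. Suppose $R^2\ge C_0p$ and $\kappa R^2/n+\omega\le c_0$. Under (QF) and (PR1),*
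$$r_n(\theta_0)+d\le C\Big(\frac{\kappa R^2}n+\omega+e^{-c_1R^2}\Big).\tag{3.1}$$
*If (PR2) also holds, then*
$$|r_n(\theta_0)+d|\le C\Big(\frac{\kappa R^2}n+\omega+\Lambda e^{-c_1R^2}\Big).\tag{3.2}$$

The proof, given in Appendix A, has three stages. A log-Sobolev inequality reduces the problem to the mean and gradient of the non-quadratic part of the log-posterior. A Lindeberg replacement bounds both in Hilbert–Schmidt norm. Convexity of $\psi$ then disposes of the tails.

Theorem 3.1 contains Theorem 3.1 of CG. To see this, use their notation and take $2R=p^{(1+m)/2+\delta}$, $q=0$ and $d=0$.

- Their $B_n^*$ bounds directional fourth moments on $\{|u|\le2R\}$, and their (MCV3) is $B_n^*p^{2(1+m)+4\delta}/n\to0$. The argument of Lemma 6.1, in operator norm, gives $\|F_0^{-1/2}FF_0^{-1/2}-I_p\|\le CR\sqrt{B_n^*/n}\to0$ on this set. Diagonalizing $A$ then gives $\kappa\le CpB_n^*$, so $\kappa R^2/n\to0$.
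- Their (PDB2) and (BF2) give $\omega\to0$.
- Their (PDB1), their assumption $\log n=O(\log p)$, and the bound (BF0) used in their proof give $\Lambda=O(p\log p)=o(R^2)$.

Their moment conditions (MCV1), (MCV2) and (MCV4) are thus unnecessary.

**Corollary 3.2.** *Assume (GL).*

*(a) For a smooth prior on $K^+$, $\sup_{\theta_0\in K}|r_n(\theta_0)|=O(\epsilon_n)$.*

*(b) Uniformly over all prior densities on $K$, $\mathcal E_n(\Pi)\ge-O(\epsilon_n)$.*

*Proof.* Take $q=\ell$, $d=0$ and $R^2=C_1\bar p$ with $C_1$ large. By Lemma 6.1, $F\le2F_0$ on $\{|u|\le 2R\}$, so (2.2) gives $\|q''\|_2=O(\kappa\sqrt p/n)$. Since $|\Delta q|\le\sqrt p\|q''\|_2$, (PR1) holds with $\omega=O(\epsilon_n)$. The oscillation bound gives (PR2). Together with (GL3), it also shows that $\Lambda$ is at most a power of $n$. Hence $\Lambda e^{-c_1R^2}\le1/n$, and (a) follows.

For (b), let $\Pi_0$ be uniform on $K^+$, with mixture $m_n^0$ and remainder $r_n^0$. By data processing,
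$$I(X^n|\Pi)=\int D(P_\theta^n\|m_n^0)\,d\Pi-D(m_n\|m_n^0)\ge\int D(P_\theta^n\|m_n^0)\,d\Pi-D(\Pi\|\Pi_0).$$
This says that $\mathcal E_n(\Pi)\ge\int r_n^0\,d\Pi$. Apply (a) to $\Pi_0$. □

The next bounds on the SMI need no growth condition.

**Theorem 3.3.** *Let $n$ and $p$ be arbitrary, and let $\Pi$ have compact support in $\Theta$.*

*(a) If $\mathcal J(\Pi)<\infty$, then*
$$\mathcal E_n(\Pi)\le\frac1n\mathrm E_\Pi\Big[\frac{|s-s_J|_\theta^2-|s_J|_\theta^2}2+\frac\beta6\Big]\le\frac{\mathcal J(\Pi)}n+\frac{p\,\mathrm E_\Pi\kappa(\theta)}{3n}.$$

*(b) If $\Pi=e^{-U}$ on an open convex set and vanishes elsewhere, with $U\in C^2$ and $U''\ge-nF/2$, then*
$$\mathcal E_n(\Pi)\ge\tfrac12\mathrm E_\Pi\log\det\big(I_p+(nF)^{-1}U''\big).$$

Part (b) amounts to the reverse log-Sobolev inequality of Artstein-Avidan et al. (2012), applied to the posterior. It is used only for sharpness. Both parts are proved in Appendix B.

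**Corollary 3.4.** *Assume (GL). Uniformly over prior densities on $K$,*
$$|\mathcal E_n(\Pi)|\le\mathcal J(\Pi)/n+O(\epsilon_n),$$
$$I(X^n|\Pi_J)-I(X^n|\Pi)\ge D(\Pi\|\Pi_J)-\mathcal J(\Pi)/n-O(\epsilon_n).$$
*Thus Jeffreys' prior is asymptotically at least as informative as any prior with $\mathcal J(\Pi)=o(n)$.*

*Proof.* The integral in (1.2) equals $\log v(K)-D(\Pi\|\Pi_J)$. Apply Theorem 3.3(a) to $\Pi$, and Corollary 3.2(b) to $\Pi$ and $\Pi_J$. □

Theorem 3.2 of CG concerns priors supported on a ball with Lipschitz log-density. Such a density jumps at the boundary, so the Lipschitz condition cannot hold on full neighborhoods there and a separate argument is needed. The next theorem supplies one, and also compares Jeffreys' prior with arbitrary priors. Its proof is in Appendix B.

**Theorem 3.5.** *Let $K$ and $K^+$ be concentric balls of radii $M$ and $2M$, and put $\sigma^2=\sup_{K^+}\|F^{-1}\|/n$. Assume (GL1), (GL3), $\bar p\sigma/M\to0$ and $L\sigma\to0$, where $L=L_n\ge0$.*

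*(a) If $\Pi$ is supported on $K$ and $\log\Pi$ is $L$-Lipschitz on $K$, then $\mathcal E_n(\Pi)\to0$.*

*(b) If $\log\sqrt{\det F}$ is $L$-Lipschitz on $K^+$, then*
$$\sup_\Pi I(X^n|\Pi)=\frac p2\log\frac n{2\pi e}+\log v(K)+o(1)=I(X^n|\Pi_J)+o(1),$$
*where the supremum is over all probability measures on $K$.*

By Lemma 8.1, the Lipschitz condition in (b) holds with $L^2=\kappa p\sup_{K^+}\|F\|/4$.

### 3.2. Nuisance parameters present

Suppose that for each value of a nuisance parameter $\xi$ the model is a natural exponential family in $\theta$, with information $F_{1,1}(\theta,\xi)$.

**Corollary 3.6.** *If (GL) holds uniformly in $\xi$ and each $\Pi(\cdot|\xi)$ is supported on $K$, the conditional SMI equals*
$$\frac p2\log\frac n{2\pi e}+\mathrm E\log\frac{\sqrt{\det F_{1,1}(\theta,\xi)}}{\Pi(\theta|\xi)}+O\Big(\epsilon_n+\frac{\mathrm E\,\mathcal J(\Pi(\cdot|\xi))}n\Big).$$
*The dimension and the marginal prior of $\xi$ are unrestricted.*

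*Proof.* Integrate the first bound of Corollary 3.4 over $\xi$. □

## 4. Examples

Let $K\subset K^+$ be concentric cubes with fixed, distinct side lengths. In each example we find $\kappa\ge2$ such that, for all $\theta,\theta'\in K^+$,
$$\kappa(\theta)\le\kappa,\qquad F(\theta)\le CF(\theta'),\qquad\|F(\theta)\|\le C/\kappa,\qquad\max_j(F(\theta)^{-1})_{jj}\le C\kappa.\tag{4.1}$$
By *conjugate priors* we mean the densities on $K^+$ proportional to $\exp[-\lambda D(P_{\theta_1}\|P_\theta)]$, with $\theta_1\in K^+$ and $0\le\lambda=O(\kappa)$. By *product priors* we mean priors on $K$ whose coordinates are IID from a fixed density with finite Fisher information.

**Proposition 4.1.** *Assume (4.1).*

*(a) If $\epsilon_n\to0$, then $\sup_K|r_n|=O(\epsilon_n)$ for Jeffreys' prior on $K^+$ and for conjugate priors. Also $\mathcal E_n=O(\epsilon_n)$ for product priors.*

*(b) For some product prior, $\mathcal E_n\ge\frac p2\log(1+c\kappa/n)$ for all $n$ and $p$. Hence $\mathcal E_n\to0$ forces $\kappa p/n\to0$.*

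*(c) There is $c>0$ such that, if $\log n\le p\le cn/\kappa$ and $\theta_0\in K$, some conjugate prior has $r_n(\theta_0)\ge\kappa p/n$.*

*Proof.* (a) Each coordinate of $\theta(u)-\theta_0$ is at most $C|u|\sqrt{\kappa/n}$ in absolute value, which gives (GL2). The logarithm in (GL3) is at most $Cp$.

By (4.1), $\log\det F$ has oscillation $O(p)$, so Jeffreys' prior is smooth. Both $D(P_{\theta_1}\|P_\theta)$ and $|\psi'(\theta_1)-\psi'(\theta)|_\theta^2$ are $O(p/\kappa)$, and a conjugate log-prior has Hessian $-\lambda F$. So conjugate priors are smooth too.

For a product prior the coordinates of $s$ are independent and centered, whence $\mathcal J(\Pi)\le C\operatorname{tr}F(\theta')^{-1}\le C\kappa p$. Now apply Corollaries 3.2 and 3.4.

(b) Use a coordinate density proportional to one arch of a squared cosine. Then $U''\ge cI_p$ and $F^{-1}\ge c\kappa I_p$, and Theorem 3.3(b) applies.

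(c) Take $\theta_1=\theta_0$, $\lambda=a\kappa$, and $R^2=C_1\bar p$ with $C_1$ large. Put $\eta=\kappa R^2/n$. In the notation of Lemma 6.1, $\ell=-a\kappa k/n\le0$ on the support. That lemma gives (PR) with
$$q=\ell,\qquad d=-a\kappa p/n,\qquad\omega=\max(6a\eta^{3/2},4a^2\eta^2).$$
If $36a^2\eta\le1$, then $\omega\le\eta$. Since $\theta_0$ is the mode, $\Pi(\theta_0)\ge1/\operatorname{vol}(K^+)$, so $\Lambda e^{-c_1R^2}\le1/n$. Thus (3.2) yields
$$|r_n(\theta_0)-a\kappa p/n|\le C'\kappa p/n,$$
with $C'$ independent of $a$. Choose $a=C'+1$, and then $c$ small. □

### 4.1. Independent normal model

Here $F=I_p$ and $\kappa=2$, so the sharp rate is $p=o(n)$.

On a ball of fixed radius $M$, Theorem 3.5 applies if $p=o(\sqrt n)$. To see that the exponent is optimal, let $i(r)$ be the SMI of the uniform prior on the sphere of radius $r$. Under $\Pi_J$ write $\theta=\varrho z$, with $z$ uniform on the unit sphere and independent of $\varrho$. The information about $\varrho$ only increases when $z$ is revealed, and it is then at most $\frac n2\operatorname{Var}\varrho\le nM^2/(2p^2)$. By the chain rule,
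$$I(X^n|\Pi_J)\le\mathrm E\,i(\varrho)+nM^2/(2p^2).$$

Let $\hat z$ be the posterior mean of $z$ given $\sqrt t\,z+G$. Put $w_j=e_j-z_jz$ and $Q_j=\sqrt t\,w_j^TG-(p-1)z_j$. The field $w_j$ has divergence $-(p-1)z_j$ on the sphere, so integration by parts gives
$$\sum_j\mathrm E[Q_j(\hat z_j-z_j)]=p-1.$$
Also $\sum_j\mathrm EQ_j^2=(p-1)(t+p-1)$. By Cauchy–Schwarz, $\mathrm E|\hat z-z|^2\ge(p-1)/(t+p-1)$.

Apply the I-MMSE formula (Appendix C) between $t=n\varrho^2$ and $t=nM^2$, and use $\mathrm E(M^2-\varrho^2)=2M^2/(p+2)$. This gives
$$i(M)-I(X^n|\Pi_J)\ge\frac{p-1}{p+2}\cdot\frac{nM^2}{nM^2+p-1}-\frac{nM^2}{2p^2}.$$
If $M\sqrt n\le p=o(n)$, Jeffreys' prior therefore falls short of the maximum by at least $1/2-o(1)$.

### 4.2. Multinomial model

Let the cell probabilities be $\pi_0,\dots,\pi_p$, with $\theta_j=\log(\pi_j/\pi_0)$. On $K^+$ they all lie between $c/p$ and $C/p$. An observation in cell $j$ has $|V|^2=\pi_j^{-1}-1$, so
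$$\operatorname{Var}(V^TAV)\le\mathrm E\big(|V|^2|AV|^2\big)\le Cp\|A\|_2^2.$$
With $x_0=0$, we have $x^TFx=\min_b\sum_{j=0}^p\pi_j(x_j-b)^2$. Hence the matrices $F(\theta)$ are comparable on $K^+$, and $\|F\|\le C/p$. Finally, $(F^{-1})_{jj}=\pi_j^{-1}+\pi_0^{-1}\le Cp$.

Thus (4.1) holds with $\kappa=Cp$, and the sharp rate is $p=o(\sqrt n)$. On a fixed ball, $\sigma=O(p/\sqrt n)$ and we may take $L=O(\sqrt p)$, so Theorem 3.5 applies if $p=o(n^{1/4})$.

### 4.3. Dirichlet model

Let $p\ge2$, and let the shapes $\alpha_j=\theta_j+1$ lie in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$. Put $\alpha_0=\sum_{j=1}^p\alpha_j$ and $a_j=\Psi'(\alpha_j)$, where $\Psi'$ is the trigamma function. Then
$$F=\operatorname{diag}(a_1,\dots,a_p)-a_0\mathbf 1\mathbf 1^T.$$
The bounds $x^{-1}+\frac12x^{-2}\le\Psi'(x)\le x^{-1}+x^{-2}$ give, for large $p$,
$$a_0\sum_{j=1}^p\frac1{a_j}\le\Big(1+\frac1{\alpha_0}\Big)\frac{2\alpha_+}{2\alpha_++1}\le1-c.$$
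By Cauchy–Schwarz, $cI_p\le F\le CI_p$. For the finitely many remaining $p$, this follows from compactness.

Write $X_j=\log(W_j/W)$, where the $W_j$ are independent Gamma$(\alpha_j,1)$ variables with sum $W$. Let $\tilde X$ and $\tilde Y$ be the centered versions of $X$ and $(\log W_j)_j$. Since $W$ is independent of $X$, the variable $\mathrm E(\tilde Y^TB\tilde Y\mid X)$ differs from $\tilde X^TB\tilde X$ by a constant. Hence, for symmetric $B$,
$$\operatorname{Var}(\tilde X^TB\tilde X)\le\operatorname{Var}(\tilde Y^TB\tilde Y)=\sum_jB_{jj}^2\operatorname{Var}(\tilde Y_j^2)+2\sum_{j\ne k}B_{jk}^2a_ja_k\le C\|B\|_2^2.$$
Taking $B=F^{-1/2}AF^{-1/2}$ gives (4.1) with constant $\kappa$. The sharp rate is $p=o(n)$, and Theorem 3.5 applies on a fixed ball if $p=o(\sqrt n)$.

## 5. Discussion

The constant $\kappa$ is bounded in many other models. Theorem 1.2 of the preprint of Letwin (2026) states that $\operatorname{Var}(V^TAV)\le8\|A\|_2^2$ for every centered isotropic log-concave vector $V$ and symmetric $A$. By that result, (GL1) reduces to $p=o(n)$ for every exponential family whose carrier has a log-concave Lebesgue density. None of our proofs depends on it.

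The normal model shows that validity of the expansions and optimality of Jeffreys' prior have different thresholds. For $\sqrt n\ll p\ll n$ the expansions hold, but a prior on the boundary of the ball is more informative than Jeffreys' prior. This is in line with the concerns of Abbott and Machta (2023) about Jeffreys' prior in high dimension.

Sharpness in Proposition 4.1 refers to the stated classes of priors, and a particular prior may have a smaller remainder. We have not shown that $\kappa p/n\to0$ is necessary in every family. Nor have we shown that the rates from Theorem 3.5 are optimal for the multinomial and Dirichlet models.

## 6. Appendix A: Proof of Theorem 3.1

All constants in this appendix are absolute, with $C_0$ sufficiently large and $c_0$ sufficiently small. Set
$$c_1=2^{-14},\qquad\eta=\kappa R^2/n,\qquad\delta=\eta+\omega+e^{-c_1R^2}.$$
Under $P_{\theta_0}$, let $V_i=F_0^{-1/2}(X_i-\psi'(\theta_0))$, $S=n^{-1/2}\sum V_i$ and $k(u)=\log\mathrm Ee^{u^TS}$. The likelihood ratio of $\theta(u)$ to $\theta_0$ is $e^{u^TS-k(u)}$. Changing variables in $m_n$ gives
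$$r_n(\theta_0)=\frac p2-\mathrm E\log Z(S),\qquad Z(y)=(2\pi)^{-p/2}\int e^{u^Ty-k(u)+\ell(u)}du.\tag{6.1}$$

We first bound the non-quadratic part $g(u)=k(u)-|u|^2/2$.

**Lemma 6.1.** *For $|u|\le2R$,*
$$\|g''(u)\|_2\le3|u|\sqrt{\kappa/n}\le6\sqrt\eta\le\tfrac18,\qquad|\Delta^2g(u)|\le4\eta.$$

*Proof.* Under $\theta=\theta(u)$, write $Y=F_0^{-1/2}(X-\psi'(\theta))=BV$, where $BB^T=k''(u)$. For a unit vector $a$ and symmetric $A$,
$$|\operatorname{tr}(A\,\partial_ak'')|=n^{-1/2}|\operatorname{Cov}(a^TY,Y^TAY)|\le\|k''\|^{3/2}\sqrt{\kappa/n}\,\|A\|_2.$$
Integrate along a ray from the origin, where $k''=I_p$. The first bound holds as long as $\|k''\|\le2$, and so, by continuity, on the whole ball.

Next, $n\Delta^2g=\operatorname{Var}|Y|^2-2\|k''\|_2^2$. Each of the two terms lies in $[0,4\kappa p]$. □

Let $b=\nabla q(0)$ and $h_0(u)=g(u)-q(u)+b^Tu$. Then $h_0$ and its gradient vanish at zero, and $\|h_0''\|_2\le7\sqrt\delta$. Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[3/2,\infty)$, and define $h(u)=\chi(|u|/R)h_0(u)$ on $\mathbb R^p$. The product rule gives
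$$\|h''\|\le C\sqrt\delta\le\tfrac18,\qquad|h(u)|\le\min(|u|^2/16,\ R^2/4).\tag{6.2}$$

Put $W=S+G$ and $W_j=G+n^{-1/2}(\sum_{i<j}V_i+\sum_{i>j}G_i)$.

**Lemma 6.2.** *If $Y$ is any of $S$, $G$, $\sqrt2G$, $W$, $W_j$, and $|a|\le1$, then*
$$\mathrm P(|Y|>R/8)\le e^{-4c_1R^2},\qquad\mathrm E\|h''(Y+a)\|_2^2\le C\delta.$$

*Proof.* By Lemma 6.1, $\log\mathrm Ee^{u^TY}\le2|u|^2$ for $|u|\le2R$. Chernoff's bound with parameter $R/64$ gives $\mathrm P(x^TY>R/16)\le e^{-R^2/2048}$ for unit $x$. A union bound over a $1/2$-net of the sphere with at most $5^p$ points proves the first claim.

For the second, $\|h''\|_2^2$ is at most $49\delta$ on $\{|u|\le R\}$ and at most $Cp\delta$ everywhere. □

**Lemma 6.3.** *We have $|\mathrm Eh(W)+d|\le C\delta$ and $\mathrm E|\nabla h(W)|^2\le C\delta$.*

*Proof.* Let $|a|\le1$. Telescoping gives
$$\mathrm Eh(W+a)-\mathrm Eh(\sqrt2G+a)=\sum_{j=1}^n\mathrm E\Big[h\Big(W_j+a+\frac{V_j}{\sqrt n}\Big)-h\Big(W_j+a+\frac{G_j}{\sqrt n}\Big)\Big].$$
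Condition on $W_j-G$, and apply (8.1) to $V_j$ and to $G_j$. The latter is allowed because $\kappa\ge2$. The Laplacian terms cancel, and Lemma 6.2 yields
$$|\mathrm Eh(W+a)-\mathrm Eh(\sqrt2G+a)|\le C\delta.\tag{6.3}$$

Let $\mathcal M_\rho f$ be the mean of $f$ over the sphere with center $a$ and radius $\rho$. The divergence theorem gives
$$\mathcal M_\rho f-f(a)=\int_0^\rho r^{1-p}\int_0^rt^{p-1}\mathcal M_t(\Delta f)\,dt\,dr.$$
Use this for $f=\Delta g$ and then for $f=h$, with $\rho\le R/8$. Since $|\Delta g(a)|\le3|a|\sqrt\eta$,
$$\Big|\mathcal M_\rho h-h(a)+\frac{d\rho^2}{2p}\Big|\le\frac{\rho^2}{2p}\Big(3|a|\sqrt\eta+\omega+\frac{2\eta\rho^2}p\Big).$$
Average over $\rho=\sqrt2|G|$, for which $\mathrm E\rho^2=2p$ and $\mathrm E\rho^4\le12p^2$. The event $\rho>R/8$ contributes $O(\delta)$, by Cauchy–Schwarz, Lemma 6.2, (6.2) and $|d|\le\omega+\sqrt{p\omega}\le R$. With (6.3) and $|h(a)|\le C|a|\sqrt\delta$, we obtain
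$$|\mathrm Eh(W+a)+d|\le C(\delta+|a|\sqrt\delta).\tag{6.4}$$
The case $a=0$ is the first claim.

For unit $a$, Taylor's formula and (6.2) show that $a^T\mathrm E\nabla h(W)$ is within $C\sqrt\delta$ of $\mathrm Eh(W+a)-\mathrm Eh(W)$. Thus (6.4) gives $|\mathrm E\nabla h(W)|^2\le C\delta$.

It remains to bound the variance. Let $\Phi(y)=\mathrm E\nabla h(y+G)$. By the Gaussian Poincaré inequality,
$$\mathrm E|\nabla h(W)-\Phi(S)|^2\le\mathrm E\|h''(W)\|_2^2\le C\delta.$$
By the Efron–Stein inequality and (8.2),
$$\mathrm E|\Phi(S)-\mathrm E\Phi(S)|^2\le n\mathrm E|\Phi(S)-\Phi(S-V_n/\sqrt n)|^2\le5\big(\eta+\mathrm E\|h''(W_n)\|_2^2\big)\le C\delta.\quad□$$

Now define a surrogate for $Z$:
$$\tilde Z(y)=(2\pi)^{-p/2}\int\exp\big[u^T(y+b)-|u|^2/2-h(u)\big]du.$$
On $\{|u|\le R\}$ its exponent equals $u^Ty-k(u)+q(u)$.

**Lemma 6.4.** *We have $|\mathrm E\log\tilde Z(S)-p/2-d|\le C\delta$.*

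*Proof.* Let $\nu_y$ be the distribution obtained by normalizing the integrand of $\tilde Z(y)$. Direct calculation gives
$$D(N(y,I_p)\|\nu_y)=\log\tilde Z(y)-|y|^2/2-b^Ty+\mathrm Eh(y+G).$$
By (6.2), the potential of $\nu_y$ has Hessian at least $I_p/2$. The log-Sobolev inequality therefore places this divergence between $0$ and $\mathrm E|\nabla h(y+G)-b|^2$. Set $y=S$ and take expectations, using $\mathrm ES=0$, $\mathrm E|S|^2=p$, $|b|^2\le\omega$ and Lemma 6.3. □

*Proof of Theorem 3.1.* Let $Z_0$ be the part of the integral $\tilde Z$ over $\{|u|\le R\}$. The symmetry of this ball and (6.2) give, for every $y$,
$$\tfrac12e^{-R^2/16}\le Z_0(y)\le\tilde Z(y)\le e^{R^2/4+|y+b|^2/2}.\tag{6.5}$$

Suppose $|y|\le R/8$ and $|u|>R$. The exponent in $\tilde Z$ is at most
$$(R/8+1)|u|-7|u|^2/16\le-R|u|/4.$$
Lemma 6.1 gives $k\ge7R^2/16$ on the sphere of radius $R$. By convexity $k(u)\ge7R|u|/16$, so also $u^Ty-k(u)\le-R|u|/4$. Since $R|u|/4\ge R^2/8+R|u|/8$, (2.1) and (6.5) yield
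$$\tilde Z(y)/Z_0(y)\le1+2e^{-R^2/32}.\tag{6.6}$$
Under (PR2), the same reasoning yields
$$Z(y)/Z_0(y)\le e^\omega+2e^{-R^2/32}.\tag{6.7}$$

Let $B=\{|S|>R/8\}$. We have $\mathrm E|S|^4\le p^2+2p+\kappa p/n$. Hence (6.5), Cauchy–Schwarz and Lemma 6.2 give $\mathrm E[\mathbb 1_B\log(\tilde Z/Z_0)(S)]\le C\delta$. With (6.6) and Lemma 6.4, this gives
$$|\mathrm E\log Z_0(S)-p/2-d|\le C\delta.\tag{6.8}$$
Condition (PR1) implies $Z\ge e^{-\omega}Z_0$, so (3.1) follows from (6.1) and (6.8).

For the other direction, $\mathrm EZ(S)\le\int e^\ell du\le e^\Lambda$. As in CG, apply Jensen's inequality conditionally on $B$. With (6.5) this gives
$$\mathrm E[\mathbb 1_B\log(Z/Z_0)(S)]\le\mathrm P(B)\big(\Lambda-\log\mathrm P(B)+R^2\big)\le C\Lambda e^{-c_1R^2}.$$
Combining this with (6.7), (6.8) and (6.1) proves (3.2). □

## 7. Appendix B: Proofs of Theorems 3.3 and 3.5

Fix $n$ and $p$, draw $\theta$ from $\Pi$, and add an observation $Y_t=\sqrt t\,\theta+G$. Put
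$$\mu(t)=\mathrm E|\theta-\mathrm E(\theta|X^n,Y_t)|^2,\qquad H_t=nF(\theta)+tI_p.$$

**Lemma 7.1.** *If $\Pi$ has compact support in $\Theta$ and finite entropy, then*
$$\mathcal E_n(\Pi)=\lim_{\tau\to\infty}\frac12\int_0^\tau\big[\mathrm E\operatorname{tr}H_t^{-1}-\mu(t)\big]dt.$$

*Proof.* Write $I(\cdot\,;\cdot)$ for mutual information. The chain rule gives
$$I(X^n|\Pi)=I(\theta;Y_\tau)+I(\theta;X^n|Y_\tau)-I(\theta;Y_\tau|X^n).$$
The last term is $\frac12\int_0^\tau\mu(t)dt$, by the I-MMSE formula.

The middle term is at most $n\mathrm ED(P_\theta\|P_{\mathrm E(\theta|Y_\tau)})$. This is $O(1/\tau)$, because $F$ is bounded on the convex hull of the support.

The first term is $\frac p2\log\frac\tau{2\pi e}$ plus the entropy of $\theta+G/\sqrt\tau$. That entropy is at least the entropy of $\Pi$. It converges to it, by lower semicontinuity of the divergence from $N(0,I_p)$ and convergence of second moments.

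Finally, $\int_0^\tau\mathrm E\operatorname{tr}H_t^{-1}dt=p\log\tau-\mathrm E\log\det(nF)+o(1)$. Substitute these four facts in (1.2). □

*Proof of Theorem 3.3.* The entropy is finite in both parts. In (a) this follows from the Gaussian log-Sobolev inequality. In (b), $U+n\psi/2$ is convex, so $\Pi$ is bounded.

(a) Let $w_i=H_t^{-1}e_i$, let $\rho$ be the joint density of $(\theta,X^n,Y_t)$, and put $Q_i=\operatorname{div}_\theta(\rho w_i)/\rho$. For the posterior mean $\hat\theta$, integration by parts in $\theta$ gives
$$\mathrm E[Q_i(\hat\theta_i-\theta_i)]=\mathrm E(H_t^{-1})_{ii}.$$
Given $\theta$, the score of $(X^n,Y_t)$ is centered with covariance $H_t$. Hence
$$\mathrm EQ_i^2=\mathrm E(H_t^{-1})_{ii}+\mathrm E(\operatorname{div}w_i+w_i^Ts)^2.$$
Expanding $\mathrm E(\hat\theta_i-\theta_i-Q_i)^2\ge0$ and summing over $i$ gives
$$\mathrm E\operatorname{tr}H_t^{-1}-\mu(t)\le\sum_i\mathrm E(\operatorname{div}w_i+w_i^Ts)^2.\tag{7.1}$$

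For a smooth field $w$ with Jacobian $Dw$, the field $z=(\operatorname{div}w)w-(Dw)w$ has divergence $(\operatorname{div}w)^2-\operatorname{tr}[(Dw)^2]$. Subtracting $\mathrm E(\operatorname{div}z+z^Ts)=0$ gives
$$\mathrm E(\operatorname{div}w+w^Ts)^2=\mathrm E\big\{(w^Ts)^2+s^T\operatorname{div}(ww^T)+\operatorname{tr}[(Dw)^2]\big\}.$$
Put $w=w_i$, sum over $i$, and integrate over $t>0$. All terms are $O((1+|s|^2)(1+t)^{-2})$ on the support, which justifies the interchanges.

Since $\sum_iw_iw_i^T=H_t^{-2}$ has integral $(nF)^{-1}$, the first term contributes $|s|_\theta^2/n$. The symmetry of $\psi'''$ gives $\operatorname{div}F^{-1}=-2F^{-1}s_J$, so the second contributes $-2s^TF^{-1}s_J/n$.

For the third, fix $\theta$ and choose orthonormal coordinates in which $H_t=\operatorname{diag}(\lambda_a)$. Each $\lambda_a$ has derivative one in $t$. By the symmetry of $\psi'''$,
$$\sum_i\operatorname{tr}[(Dw_i)^2]=n^2\sum_{a,b,c}\frac{\psi_{abc}^2}{\lambda_a\lambda_b\lambda_c^2}=-\frac{n^2}3\frac d{dt}\sum_{a,b,c}\frac{\psi_{abc}^2}{\lambda_a\lambda_b\lambda_c}.$$
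The integral of this is $\beta/(3n)$. Lemma 7.1 and (7.1) now give the first inequality in (a). The second follows from $|s-s_J|_\theta^2\le2|s|_\theta^2+2|s_J|_\theta^2$ and Lemma 8.1.

(b) The posterior given $(X^n,Y_t)$ has a potential with Hessian $H_t+U''>0$. By the Brascamp–Lieb inequality, $\mu(t)\le\mathrm E\operatorname{tr}(H_t+U'')^{-1}$. The quantity
$$\int_0^\tau\operatorname{tr}\big[H_t^{-1}-(H_t+U'')^{-1}\big]dt$$
is at least $-p\log2$ and converges to $\log\det(I_p+(nF)^{-1}U'')$. Apply Fatou's lemma and Lemma 7.1. □

*Proof of Theorem 3.5.* Place the center at zero and put $\gamma=L+p/M$, so that $\gamma\sigma\to0$. If $f$ is $L$-Lipschitz on $K^+$, a dilation gives
$$\int_{|\theta|\le M+r}e^f\le(1+r/M)^pe^{Lr}\int_Ke^f\le e^{\gamma r}\int_Ke^f,\qquad0\le r\le M.\tag{7.2}$$
Since $\bar p\sigma/M\to0$, (GL2) holds for $K$ and also for the ball of radius $M+\sigma$.

(a) Extend $\log\Pi$ to an $L$-Lipschitz function $f$, and let
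$$\Pi_1\propto e^f\big(1-\operatorname{dist}(\theta,K)/\sigma\big)_+^2.$$
By (7.2), $\Pi_1=(1-t)\Pi+t\Pi_2$, where $t\to0$ and $\Pi_2$ is carried by the complement of $K$. Also
$$\mathcal J(\Pi_1)/n\le2\sigma^2L^2+8(e^{\gamma\sigma}-1)\to0.$$
So Theorem 3.3(a) gives $\mathcal E_n(\Pi_1)\le o(1)$.

The SMI is concave in the prior, and $\Pi$ and $\Pi_2$ are mutually singular. Therefore
$$(1-t)\mathcal E_n(\Pi)+t\mathcal E_n(\Pi_2)\le\mathcal E_n(\Pi_1)-t\log t-(1-t)\log(1-t)\le o(1).$$
Both remainders on the left are at least $-O(\epsilon_n)$, by Corollary 3.2(b). Hence $\mathcal E_n(\Pi)\to0$.

(b) Part (a) evaluates $I(X^n|\Pi_J)$, so only an upper bound on the supremum is needed. Let $\lambda=\sqrt{\gamma/\sigma}$, so that $\lambda\sigma=\gamma/\lambda\to0$. On $K^+$ define
$$\Pi_*\propto\sqrt{\det F(\theta)}\,e^{-\lambda(|\theta|-M)_+}.$$
By (7.2), its normalizing integral is at most
$$v(K)\int_0^\infty\lambda e^{-(\lambda-\gamma)r}dr=v(K)(1+o(1)).$$

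Fix $\theta_0\in K$, take $R^2=C_0\bar p$, and put $x=(nF_0)^{-1/2}\theta_0/(\sigma M)$, so that $|x|\le1$. For $|u|\le R$ and large $n$,
$$(|\theta(u)|-M)_+\le\frac{(|\theta(u)|^2-M^2)_+}{2M}\le\sigma|x^Tu|+\frac{\sigma^2R^2}{2M}\le\sigma+\frac\sigma2(x^Tu)^2.$$
By Lemma 8.1, $\Pi_*$ thus satisfies (PR1) with $d=0$, $\omega=O(\epsilon_n+\lambda\sigma)$ and
$$q(u)=\frac12\log\frac{\det F(\theta(u))}{\det F_0}-\frac{\lambda\sigma}2(x^Tu)^2.$$
By (3.1), its mixture $m_n^*$ satisfies
$$\sup_{\theta_0\in K}D(P_{\theta_0}^n\|m_n^*)\le\frac p2\log\frac n{2\pi e}+\log v(K)+o(1).$$
Every prior on $K$ has $I(X^n|\Pi)\le\int D(P_\theta^n\|m_n^*)\,d\Pi$, which completes the proof. □

## 8. Appendix C: Useful lemmas

We have used the following standard results.

- *Log-Sobolev inequality* (Bakry and Émery, 1985). If $\nu=e^{-U}$ is a density on $\mathbb R^p$ with $U''\ge aI_p$ for some $a>0$, then $D(\rho\|\nu)\le(2a)^{-1}\mathrm E_\rho|\nabla\log(\rho/\nu)|^2$.
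- *Brascamp–Lieb inequality* (Brascamp and Lieb, 1976). If $\nu=e^{-U}$ is a density on an open convex set with $U''>0$, then $\operatorname{Var}_\nu f\le\mathrm E_\nu[\nabla f^T(U'')^{-1}\nabla f]$. The Gaussian Poincaré inequality is a special case.
- *Efron–Stein inequality* (see Boucheron et al., 2013). If $Z$ and $Z_i$ are functions of independent variables and $Z_i$ does not depend on the $i$th, then $\operatorname{Var}Z\le\sum_i\mathrm E(Z-Z_i)^2$.
- *I-MMSE formula* (Guo et al., 2005). If $\mathrm E|\theta|^2<\infty$ and $Y_t=\sqrt t\,\theta+G$, then $I(\theta;Y_\tau)=\frac12\int_0^\tau\mathrm E|\theta-\mathrm E(\theta|Y_t)|^2dt$.

**Lemma 8.1.** *We have $\beta(\theta)\le p\kappa(\theta)$ and $|s_J|_\theta^2\le p\kappa(\theta)/4$. If $\kappa\ge\max(2,\kappa(\theta))$, then*
$$\|F^{-1/2}(\log\det F)''F^{-1/2}\|_2\le3\kappa\sqrt p.$$

*Proof.* For unit $a$, $|\operatorname{Cov}(a^TV,V^TAV)|\le\sqrt{\kappa(\theta)}\|A\|_2$. Thus the matrix $\Sigma_{ab}=\sum_{c,e}T_{ace}T_{bce}$ satisfies $0\le\Sigma\le\kappa(\theta)I_p$, and its trace is $\beta$. Taking $A=I_p$ bounds $2F^{-1/2}s_J=\mathrm E(V|V|^2)$.

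The inner product of the displayed matrix with a symmetric $A$ is
$$\operatorname{Cov}(V^TAV,|V|^2)-2\operatorname{tr}A-\operatorname{tr}(A\Sigma).$$
Each of the three terms is at most $\kappa\sqrt p\|A\|_2$ in absolute value. □

**Lemma 8.2.** *Let $V$ be centered with identity covariance, and suppose $\operatorname{Var}(V^TAV)\le\kappa\|A\|_2^2$ for symmetric $A$. Assume $\kappa\ge2$ and $\varepsilon=\kappa p/n\le1$. Let $\varphi\in C^2(\mathbb R^p)$ satisfy $\|\varphi''\|\le1$, and put $N^2=\mathrm E\|\varphi''(G)\|_2^2$. Then*
$$\big|n\mathrm E[\varphi(G+V/\sqrt n)-\varphi(G)]-\tfrac12\mathrm E\Delta\varphi(G)\big|\le5(\varepsilon+N^2),\tag{8.1}$$
$$n\mathrm E_V\big|\mathrm E_G[\nabla\varphi(G+V/\sqrt n)-\nabla\varphi(G)]\big|^2\le5(\varepsilon+N^2).\tag{8.2}$$

*Proof.* Let $\bar V=V\mathbb 1\{|V|^2\le n\}$. Since $n\ge2p$, the inequality $|V|^2>n$ implies $|V|^2\le4(|V|^2-p)^2/n$. Hence
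$$\mathrm E|V-\bar V|^2\le4\varepsilon.\tag{8.3}$$
Put $L_x(z)=e^{x^Tz-|x|^2/2}$. Then $\mathrm Ef(G+x)=\mathrm E[f(G)L_x(G)]$ and $\mathrm E[L_x(G)L_y(G)]=e^{x^Ty}$.

By Taylor's formula and $\mathrm EV=0$, the first term in (8.1) is
$$\int_0^1(1-t)\,\mathrm E[V^T\varphi''(G+tV/\sqrt n)V]\,dt.$$
Replacing $V$ by $\bar V$ changes it by at most $2\varepsilon$. The expectation then becomes $\mathrm E\operatorname{tr}[\varphi''(G)\Omega_t(G)]$, where
$$\Omega_t(z)=\mathrm E[\bar V\bar V^TL_{t\bar V/\sqrt n}(z)].$$
The matrix $\Omega_0$ is constant, and $I_p-\Omega_0$ is positive semidefinite with trace at most $4\varepsilon$.

Let $\bar V'$ be an independent copy of $\bar V$, and put $\zeta=\bar V^T\bar V'$. Then $|\zeta|\le n$, and $\mathrm E\zeta^3$ is nonnegative because it is the squared norm of $\mathrm E\bar V^{\otimes3}$. Since $e^x-1\le x+x^2$ on $[-1,1]$,
$$\mathrm E\|\Omega_t(G)-\Omega_0\|_2^2=\mathrm E[\zeta^2(e^{t^2\zeta/n}-1)]\le\frac{\mathrm E\zeta^3}n+\frac{\mathrm E\zeta^4}{n^2}.\tag{8.4}$$

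For a coordinate $\bar v_i$ of $\bar V$ and symmetric $A$ with $\|A\|_2=1$,
$$|\mathrm E[\bar v_i\bar V^TA\bar V]|=|\mathrm E[\bar v_i(V^TAV-\operatorname{tr}A)]+\operatorname{tr}A\;\mathrm E\bar v_i|\le\sqrt\kappa+\sqrt p\,|\mathrm E\bar v_i|.$$
Maximize over $A$, square, and sum over $i$. By (8.3), $|\mathrm E\bar V|^2\le4\varepsilon$, so
$$\mathrm E\zeta^3\le2\kappa p+8p\varepsilon\le6\kappa p.$$
Next, $\mathrm E(a^TV)^4\le(\kappa+1)|a|^4$ and $\mathrm E|V|^4\le p^2+\kappa p$, so $\mathrm E\zeta^4\le3\kappa^2p^2$. Thus (8.4) is at most $9\varepsilon$. By Cauchy–Schwarz, the left side of (8.1) is at most $4\varepsilon+\frac32N\sqrt\varepsilon$, which proves (8.1).

For (8.2), write
$$\mathrm E[\nabla\varphi(G+x)-\nabla\varphi(G)]=\int_0^1\mathrm E[\varphi''(G)x\,L_{tx}(G)]\,dt.$$
If $|x|\le1$, its squared norm is at most $e\,\mathrm E|\varphi''(G)x|^2$, by Cauchy–Schwarz. For every $x$ it is at most $|x|^2$. Set $x=V/\sqrt n$ and use (8.3) to bound the left side of (8.2) by $eN^2+4\varepsilon$. □
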